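# A Sharp Lower Bound Theorem for Pareto-Optimal Security Strategies in Nondegenerate Multicriteria Matrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how simple the set of Pareto-optimal security strategies (POSS) of a player can be in a zero-sum matrix game with $n$ criteria. The game is assumed to be nondegenerate, which excludes only a null set of payoffs. If every POSS uses at least $s$ pure strategies, it is proved that the POSS set has at least $\binom{n-1}{m}\binom{n+s-m-2}{n-1}$ cells of dimension $m$, for each $m<\min(n,s)$. If also $s\ge n$, or $s$ is the total number of the player's pure strategies, then at least $\binom{\max(n,s)-1}{\min(n,s)-1}$ scalarizations are needed to obtain all the POSS. All these bounds are attained at once by a game whose POSS set is a tropical polytope. They follow from a theorem on the numbers of best replies of the opponent, proved by a Sperner-type argument with multiplicities. The argument is traced on an example.

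**Key Words.** Multicriteria games, Pareto-optimal security strategies, scalarization methods, face numbers, Sperner's lemma, tropical polytopes.

## 1. Introduction

Matrix games with vector payoffs go back to Blackwell (Ref. 1) and Shapley (Ref. 2). Ghose and Prasad (Ref. 3) proposed that a player should judge a strategy by what it guarantees in each criterion separately, which leads to the Pareto-optimal security strategies (POSS). Ghose (Ref. 4) proved that these are exactly the solutions of a scalarized game with strictly positive weights, and that finitely many weight vectors suffice. His proof cuts the strategy simplex into polytopes, here called cells, on which all the security levels are linear. Fernandez and Puerto (Ref. 5) later described the POSS by a vector linear program, and Voorneveld (Ref. 6) by an ordinary matrix game.

These results leave open how few cells and how few scalarizations a game can have. Specially constructed parametric linear programs have exponentially many solutions (Murty, Ref. 7), but this says nothing about a given game. A scalar game in general position has a single optimal strategy, however large its support. One might expect that some multicriteria games in general position are almost as simple. We show that this cannot happen when the POSS have large supports, and we find the exact minimum number of cells in every dimension.

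The reason lies in the opponent's best replies. Suppose that the game is nondegenerate, has $p$ rows and $n$ criteria, and has only completely mixed POSS. Choose any positive integers $b_1,\dots,b_n$ with sum $p+n-1-m$, where $0\le m<n$. We prove that there are at least $\binom{n-1}{m}$ cells of POSS, of dimension $m$, in whose relative interior the opponent has exactly $b_k$ pure best replies in the $k$th criterion, for every $k$. The full theorem also allows supports of varying size.

The closest earlier results come from tropical geometry. Develin and Sturmfels (Ref. 8) computed the face numbers of generic tropical polytopes. In that setting, the vectors $(b_1,\dots,b_n)$ correspond to the degree vectors of Postnikov (Ref. 9) and the coarse types of Dochtermann, Joswig, and Sanyal (Ref. 10). Comăneci and Joswig (Ref. 11) and Cox and Curiel (Ref. 12) related tropical polytopes to the minimizers of weighted sums of tropical distances. In our terms, all this concerns one special family of games. We prove that its face numbers are lower bounds for all nondegenerate games with the same number of criteria and supports at least as large.

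For general piecewise linear convex functions, Montúfar, Ren, and Zhang (Ref. 13) gave a lower bound on the number of bounded regions of linearity, but a bounded region need not be Pareto optimal. Our proof is close in spirit to the multilabeled Sperner lemmas (Meunier and Su, Ref. 14), which give one simplex with prescribed label counts. The factor $\binom{n-1}{m}$, which makes the bounds sharp, needs a further algebraic step.

Section 2 defines the game and its cells. Section 3 states the main theorems and builds a subdivision of the set of weights. Section 4 proves a counting theorem for such subdivisions and deduces the lower bounds. Section 5 shows that they are attained. An example is given in Section 6 and conclusions in Section 7.

## 2. Definitions and Notation

We write $[n]=\{1,\dots,n\}$. The unit vectors are $e_1,\dots,e_n$, their sum is $e$, and $\Sigma(u)$ is the sum of the coordinates of a vector $u$. The relations $u\leqq v$ and $u<v$ are meant in every coordinate.

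A *subdivision* of a polytope $P$ is a finite family of nonempty polytopes with union $P$, closed under taking nonempty faces, any two of which are disjoint or meet in a common face. A member that contains a relative interior point of another member contains all of it. For standard facts on polytopes, see Ref. 15.

The game is given by $n$ real $p\times q$ matrices $A(k)=\{a_{ij}(k)\}$, $k\in[n]$. Player P1 chooses rows and minimizes, and player P2 chooses columns and maximizes. The simplex of mixed strategies of P1 is $\Gamma^1$. The security levels of $x\in\Gamma^1$ are

$$\bar J_k(x)=\max_{j\in[q]}\sum_i x_i a_{ij}(k),\qquad \bar J(x)=(\bar J_1(x),\dots,\bar J_n(x)).\tag{1}$$

**Definition 2.1.** A strategy $x\in\Gamma^1$ is a *POSS* if there is no $x'\in\Gamma^1$ with $\bar J(x')\leqq\bar J(x)$ and $\bar J(x')\ne\bar J(x)$.

For every $x$, there is a POSS $x^*$ with $\bar J(x^*)\leqq\bar J(x)$. It is found by minimizing $\Sigma(\bar J(x'))$ subject to $\bar J(x')\leqq\bar J(x)$.

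Let $I(x)=\{i:x_i>0\}$ be the set of rows used by $x$. Let $B_k(x)$ be the set of columns attaining the maximum in (1), that is, the pure best replies in the $k$th criterion.

**Definition 2.2.** The *reply vector* and the *cell* of $x$ are

$$b(x)=(|B_1(x)|,\dots,|B_n(x)|),$$

$$T(x)=\{x'\in\Gamma^1: I(x')\subseteq I(x),\ B_k(x')\supseteq B_k(x)\text{ for all }k\}.$$

Following Ref. 4, consider the polyhedron

$$E=\Big\{(x,\mu):\ \Sigma(x)=1,\quad x_i\ge0,\quad \mu_k\ge\sum_i x_ia_{ij}(k)\ \text{ for all } i,j,k\Big\}.\tag{2}$$

The cell $T(x)$ is the one-to-one projection of the smallest face of $E$ containing $(x,\bar J(x))$. Hence the cells form a subdivision of $\Gamma^1$. Its maximal members are the polytopes $T_1,\dots,T_r$ of Ref. 4. The data $I$, $B_k$, $b$ are constant on the relative interior of a cell $T$, where they are denoted by $I(T)$, $B_k(T)$, $b(T)$.

**Definition 2.3.** A cell is *efficient* if all its points are POSS. The number of efficient cells of dimension $m$ is denoted by $f_m$.

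**Definition 2.4.** An *increasing path* is a sequence $\pi(0),\pi(1),\dots$ in $\mathbb Z^n$ such that $\pi(0)=e$ and each difference $\pi(l+1)-\pi(l)$ is one of $e_1,\dots,e_n$. Thus $\Sigma(\pi(l))=n+l$.

**Remark 2.1.** Let a polyhedron be given by affine inequalities in an affine space of dimension $d$, and let $F$ be a nonempty bounded face. Suppose that at most $d$ inequalities are active at some vertex of $F$. Their gradients have rank $d$, so they are linearly independent. It follows that the inequalities active on all of $F$ have independent gradients, and that there are $d-\dim F$ of them.

## 3. Lower Bounds through Scalarization

Let $W=\{\alpha\in\mathbb R^n:\alpha\geqq0,\ \Sigma(\alpha)=1\}$ be the simplex of weights. We recall the scalarized game of Refs. 3 and 4.

**Game P1($\alpha$).** Player P1 chooses $x\in\Gamma^1$, and P2 chooses one mixed strategy $\gamma^k$ for each criterion. The payoff is $\sum_k\alpha_k\,x^{\mathsf T}A(k)\gamma^k$.

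The payoff depends on the choice of P2 only through the numbers $y_{kj}=\alpha_k\gamma^k_j$. Let $Y$ be the simplex of all nonnegative arrays $y=(y_{kj})$ with total sum 1, and put

$$w_k(y)=\sum_jy_{kj},\qquad g_i(y)=\sum_{k,j}y_{kj}a_{ij}(k).$$

In P1($\alpha$), player P2 in effect chooses $y\in Y$ with $w(y)=\alpha$, and the payoff is $\sum_ix_ig_i(y)$. Define

$$C_k(y)=\{j:y_{kj}>0\},\qquad c(y)=(|C_1(y)|,\dots,|C_n(y)|),$$

and let $R(y)$ be the set of rows $i$ that minimize $g_i(y)$. Then $(x,y)$ is a saddle point of P1($w(y)$) if and only if

$$I(x)\subseteq R(y),\qquad C_k(y)\subseteq B_k(x)\quad\text{for all }k.\tag{3}$$

We call such a pair a *saddle pair*. Let $X(\alpha)$ be the set of saddle-point strategies of P1 in P1($\alpha$). It is the set of minimizers of $\alpha\cdot\bar J(x)$.

**Theorem 3.1** (Ghose, Ref. 4). A strategy is a POSS if and only if it belongs to $X(\alpha)$ for some $\alpha>0$. Finitely many of these sets cover all the POSS.

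Let $N$ be the least number of vectors $\alpha>0$ whose sets $X(\alpha)$ cover all the POSS.

**Definition 3.1.** The game is *nondegenerate* if every saddle pair satisfies

$$\Sigma(b(x))\le|I(x)|+n-1,\tag{4a}$$

$$|R(y)|\le\Sigma(c(y)).\tag{4b}$$

For $n=1$, this is the familiar requirement that a strategy have no more pure best replies than the size of its support. We impose it only at saddle points.

**Remark 3.1.** Almost every game is nondegenerate. Suppose that (4a) fails, and fix $j_k\in B_k(x)$ for each $k$. The $|I(x)|$ positive coordinates of $x$ satisfy the equations

$$\sum_ix_i\,[a_{ij}(k)-a_{ij_k}(k)]=0,\qquad k\in[n],\quad j\in B_k(x)\setminus\{j_k\},$$

of which there are at least $|I(x)|$. Suppose that (4b) fails, and fix $i_0\in R(y)$. The $\Sigma(c(y))$ positive entries of $y$ satisfy the equations $g_i(y)-g_{i_0}(y)=0$, $i\in R(y)\setminus\{i_0\}$, of which there are at least $\Sigma(c(y))$. In either case a determinant vanishes whose entries are independent linear forms in the payoffs. So the degenerate games lie in the zero sets of finitely many nonzero polynomials.

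Our aim is to prove the next three theorems.

**Theorem 3.2.** Let the game be nondegenerate, let every POSS use at least $s$ rows, and let $0\le m<\min(n,s)$. Then, for every increasing path $\pi$, there are at least $\binom{n-1}{m}$ efficient cells of dimension $m$ whose reply vectors lie on $\pi$.

**Theorem 3.3.** Under the assumptions of Theorem 3.2,

$$\sum_T\binom{n+|I(T)|-m-2}{n-1}^{-1}\ \ge\ \binom{n-1}{m},\tag{5}$$

where the sum is over the efficient cells of dimension $m$. In particular,

$$f_m\ \ge\ \binom{n-1}{m}\binom{n+s-m-2}{n-1}=\frac{(n+s-m-2)!}{m!\,(n-m-1)!\,(s-m-1)!}.\tag{6}$$

If moreover $s\ge n$ or $s=p$, then

$$N\ \ge\ \binom{\max(n,s)-1}{\min(n,s)-1}.\tag{7}$$

**Theorem 3.4.** For all positive integers $n,p,q,s$ with $s\le\min(p,q)$, there is a nondegenerate game with the following properties. Every POSS uses exactly $s$ rows. Equality holds in (6) for all $m<\min(n,s)$, and also in (7). There are no efficient cells of dimension $\min(n,s)$ or more.

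**Remark 3.2.** Neither half of Definition 3.1 can be dropped. If every $A(k)$ is the negative of the identity matrix, then (4b) holds. If $p=3$, $q=n=2$, and $\bar J_k(x)=|x_k-1/3|$, then (4a) holds. In both cases the barycenter is the only POSS.

The assumption on supports holds on open sets of games. Let $A_0$ be a scalar game in which all optimal strategies of P1 use at least $s$ rows. By compactness, strategies with smaller support miss the value by a fixed margin. So none of them is a POSS when all the $A(k)$ are close enough to $A_0$. Thus the bounds apply even to $n$ generic small perturbations of a single criterion.

The proofs need a description of how the saddle points depend on $\alpha$. For $y\in Y$, put

$$U(y)=\{y'\in Y: R(y')\supseteq R(y),\ C_k(y')\subseteq C_k(y)\text{ for all }k\}.$$

This is the one-to-one projection of the smallest face containing $(y,\min_ig_i(y))$ of the polyhedron

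$$D=\{(y,v): y\in Y,\ v\le g_i(y)\text{ for all }i\}.$$

So the sets $U(y)$ form a subdivision of $Y$, and $R$, $C_k$ are constant on their relative interiors.

**Theorem 3.5.** Let $(x,y)$ be a saddle pair of a nondegenerate game. Then every pair in $T(x)\times U(y)$ is a saddle pair. The inequalities in (2) that are active at $(x,\bar J(x))$ have linearly independent gradients in the affine space $\Sigma(x)=1$. Moreover,

$$\dim T(x)=|I(x)|+n-1-\Sigma(b(x)),\tag{8}$$

$$\dim U(y)=\Sigma(c(y))-|R(y)|.\tag{9}$$

**Proof.** The first statement follows from (3) and the definitions of $T(x)$ and $U(y)$. Hence (4a) holds at any vertex $x'$ of $T(x)$, and (4b) holds at any vertex $y'$ of $U(y)$.

The polyhedron $E$ lies in an affine space of dimension $p+n-1$. The number of inequalities active at $(x',\bar J(x'))$ is $p-|I(x')|+\Sigma(b(x'))\le p+n-1$. Remark 2.1 gives the independence and (8).

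The polyhedron $D$ lies in an affine space of dimension $nq$. The number of inequalities active at its vertex over $y'$ is $nq-\Sigma(c(y'))+|R(y')|\le nq$. Remark 2.1 gives (9). □

By Theorem 3.1, formula (8) holds for every efficient cell. If $s=p$, the reply vectors of all efficient cells of dimension $m$ therefore have sum $p+n-1-m$. Every positive integer vector with this sum lies on some increasing path, and it is the only point of that path with this sum. So Theorem 3.2 contains the statement made in Section 1.

**Theorem 3.6.** For a nondegenerate game, there is a subdivision $\mathcal W$ of $W$ whose members $\sigma$ carry sets $R(\sigma)\subseteq[p]$ and $C_1(\sigma),\dots,C_n(\sigma)\subseteq[q]$. These sets determine $\sigma$. With $c(\sigma)=(|C_1(\sigma)|,\dots,|C_n(\sigma)|)$, they have the following properties.

(i) $\dim\sigma=\Sigma(c(\sigma))-|R(\sigma)|$.

(ii) If $\sigma'\subseteq\sigma$, then $R(\sigma')\supseteq R(\sigma)$ and $C_k(\sigma')\subseteq C_k(\sigma)$ for all $k$.

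(iii) $C_k(\sigma)$ is empty if and only if $\alpha_k=0$ throughout $\sigma$.

(iv) $R(\sigma)\supseteq I(x^*)$ for some POSS $x^*$.

(v) If $\alpha>0$ lies in the relative interior of $\sigma$, then $X(\alpha)$ is an efficient cell $T$ with
$$I(T)=R(\sigma),\qquad B_k(T)=C_k(\sigma),\qquad \dim T=n-1-\dim\sigma.$$

**Proof.** Let $Y^*$ be the set of all $y$ that occur in saddle pairs. By Theorem 3.5, it is a union of sets $U(y)$. By the minimax theorem, $w$ maps $Y^*$ onto $W$. We show that $w$ is one-to-one on $Y^*$.

Fix $\alpha\in W$ and $x\in X(\alpha)$, and let $v$ be the value of P1($\alpha$). Let $y\in Y^*$ satisfy $w(y)=\alpha$. Saddle-point strategies are interchangeable, so $(x,y)$ is a saddle pair and $v=\min_ig_i(y)$. For all $(\xi,\mu)$ with $\Sigma(\xi)=1$,

$$\alpha\cdot\mu-v=\sum_{k,j}y_{kj}\Big[\mu_k-\sum_i\xi_ia_{ij}(k)\Big]+\sum_i[g_i(y)-v]\,\xi_i.\tag{10}$$

The right side is a combination of the inequalities in (2). By (3), only those active at $(x,\bar J(x))$ have nonzero coefficients. Their gradients are independent, so the left side determines the coefficients. Thus $\alpha$ determines $y$.

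Since $w$ is linear and maps $Y^*$ bijectively onto $W$, the polytopes $\sigma=w(U(y))$, $y\in Y^*$, form a subdivision of $W$. Put $R(\sigma)=R(y)$ and $C_k(\sigma)=C_k(y)$. These sets determine $U(y)$, and hence $\sigma$. Property (i) is (9), and (ii) and (iii) follow from the definition of $U(y)$.

For (iv), take $x\in X(w(y))$ and a POSS $x^*$ with $\bar J(x^*)\leqq\bar J(x)$. Then $x^*\in X(w(y))$ as well, and (3) gives $I(x^*)\subseteq R(y)$.

For (v), let $y\in Y^*$ satisfy $w(y)=\alpha$, and take $x\in X(\alpha)$. By the independence of the gradients, we can move $(x,\bar J(x))$ slightly to a point $(x',\mu')\in E$ at which the active inequalities are exactly those with positive coefficients in (10). Every $C_k(y)$ is nonempty, since $\alpha>0$. Hence

$$\mu'=\bar J(x'),\qquad B_k(x')=C_k(y),\qquad I(x')=R(y).$$

The set $X(\alpha)$ consists of the strategies that satisfy (3) together with $y$, so it equals $T(x')$. This cell is efficient by Theorem 3.1. Its dimension follows from (8) and (i). □

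**Remark 3.3.** At the vertex $\sigma=\{e_1\}$, properties (i), (iii), and (iv) show that some POSS uses at most $q$ rows. So the condition $s\le\min(p,q)$ in Theorem 3.4 covers every value of $s$ that can occur.

## 4. Zeros of Monotone Labelings

In the first part of this section, $\mathcal W$ is an arbitrary subdivision of $W$.

**Definition 4.1.** Let $0\le r\le n-1$. A map $\tau:\mathcal W\to\mathbb Z^n$ is a *monotone labeling of order $r$* if:

(a) $\sigma'\subseteq\sigma$ implies $\tau(\sigma')\leqq\tau(\sigma)$;

(b) $\Sigma(\tau(\sigma))=\dim\sigma-r$;

(c) $\tau_k(\sigma)<0$ whenever $\alpha_k=0$ throughout $\sigma$.

By (a) and (b), if $\sigma'$ is a facet of $\sigma$, then $\tau(\sigma)-\tau(\sigma')$ is one of $e_1,\dots,e_n$. An *$h$-flag* is a sequence $\sigma_0\subset\dots\subset\sigma_h$ in $\mathcal W$ with $\dim\sigma_i=i$.

We begin with order $n-1$, using the door-counting argument familiar from Sperner's lemma.

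**Theorem 4.1.** If $\tau$ is a monotone labeling of order $n-1$, then there is an odd number of $(n-1)$-flags such that

$$\tau(\sigma_{n-1})=0,\qquad\tau(\sigma_i)-\tau(\sigma_{i-1})=e_i,\quad i=1,\dots,n-1.\tag{11}$$

**Proof.** Define the color $\lambda(\sigma)$ to be the least $k\le n-1$ with $\tau_k(\sigma)<0$, and to be $n$ if there is no such $k$. By (a), colors do not decrease along a flag. Call an $h$-flag *complete* if $\lambda(\sigma_i)=i+1$ for $0\le i\le h$.

In a complete $h$-flag, $\tau_i(\sigma_{i-1})<0\le\tau_i(\sigma_i)$ for $1\le i\le h$. Each step raises exactly one coordinate by one, so

$$\tau(\sigma_i)-\tau(\sigma_{i-1})=e_i,\qquad\tau_i(\sigma_h)=0,\qquad i=1,\dots,h.\tag{12}$$

For $h=n-1$, (12) and (b) give (11). Conversely, a flag satisfying (11) has $\tau(\sigma_i)=-(e_{i+1}+\dots+e_{n-1})$, so it is complete.

For $0\le h\le n-1$, let $W_h$ be the face of $W$ with vertices $e_1,\dots,e_h,e_n$. By (c), the members of $\mathcal W$ lying in $W_h$ have colors at most $h+1$. We show by induction that $W_h$ contains an odd number of complete $h$-flags. For $h=0$ this holds because the point $W_0$ has color 1.

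Let $h\ge1$, and consider the barycentric subdivision of the part of $\mathcal W$ lying in $W_h$. Its vertices are colored by $\lambda$, and its $h$-simplices are the $h$-flags. Call an $(h-1)$-simplex a *door* if it has the colors $1,\dots,h$. An $h$-simplex has exactly one door if it is a complete flag, and has zero or two doors otherwise. A door belongs to one $h$-simplex if it lies in the relative boundary of $W_h$, and to two otherwise. So the number of complete $h$-flags has the same parity as the number of boundary doors.

A boundary door is a complete $(h-1)$-flag in exactly one facet of $W_h$. There are three kinds of facets.

* On the facet $\alpha_k=0$ with $k<h$, all colors are at most $k$. There are no doors.
* The facet $\alpha_h=0$ is $W_{h-1}$. It has an odd number of doors, by induction.
* Suppose that the facet $\alpha_n=0$ has a door, with largest member $\sigma$. Then $\tau_k(\sigma)=0$ for $k<h$ by (12). Also $\tau_h(\sigma)<0$, because $\lambda(\sigma)=h\le n-1$, and $\tau_k(\sigma)<0$ for $h<k\le n$ by (c). Hence $\Sigma(\tau(\sigma))\le h-n-1$. But (b) gives $\Sigma(\tau(\sigma))=h-n$. So there are no doors.

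This completes the induction, and the case $h=n-1$ is the theorem. □

For general order, we split the boundary operator of $\mathcal W$ into $n$ parts that generate an exterior algebra. This device is borrowed from the theory of linear complexes (see Ref. 16), but no result of that theory is needed.

**Theorem 4.2.** A monotone labeling of order $r$ vanishes on at least $\binom{n-1}{r}$ members of $\mathcal W$.

**Proof.** Let $V$ be the vector space with basis $\mathcal W$ over the field with two elements. Let $V_0$ be the span of the members with $\tau(\sigma)=0$. We must show that $\dim V_0\ge\binom{n-1}{r}$.

Define linear maps $\partial_k:V\to V$ by letting $\partial_k\sigma$ be the sum of the facets $\sigma'$ of $\sigma$ with $\tau(\sigma')=\tau(\sigma)-e_k$. If $\sigma$ is a point, put $\partial_k\sigma=0$. We claim that

$$\partial_k\partial_k=0,\qquad\partial_k\partial_l=\partial_l\partial_k.\tag{13}$$

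A member $\sigma''$ can occur in $\partial_k\partial_l\sigma$ or $\partial_l\partial_k\sigma$ only if it is a face of $\sigma$ of codimension two with $\tau(\sigma'')=\tau(\sigma)-e_k-e_l$. Exactly two facets of $\sigma$ contain $\sigma''$. By (a), each has the label $\tau(\sigma)-e_k$ or $\tau(\sigma)-e_l$. So $\sigma''$ occurs exactly twice in $\partial_k\partial_k\sigma$ if $k=l$, and exactly twice in $(\partial_k\partial_l+\partial_l\partial_k)\sigma$ if $k\ne l$. This proves (13).

For $K\subseteq[n-1]$, let $\partial_K$ be the product of the $\partial_k$ with $k\in K$, and let $e_K=\sum_{k\in K}e_k$. Let $\chi$ be the linear form on $V$ that equals 1 on the points of $\mathcal W$ and 0 on its other members.

Now let $L\subseteq[n-1]$ have $n-1-r$ elements. Let $z_L\in V$ be the sum of all $\sigma$ with $\tau(\sigma)=e_L$. The map $\tau-e_L$ is a monotone labeling of order $n-1$. The number of flags satisfying (11) for this labeling, taken modulo 2, is $\chi(\partial_1\partial_2\cdots\partial_{n-1}z_L)$. By Theorem 4.1,

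$$\chi(\partial_{[n-1]}z_L)=1.\tag{14}$$

Put $u_L=\partial_Lz_L$, so that $u_L\in V_0$. For every $K\subseteq[n-1]$ with $|K|=|L|$,

$$\chi(\partial_{[n-1]\setminus K}\,u_L)=\begin{cases}1,&K=L,\\0,&K\ne L.\end{cases}$$

The first case follows from (13) and (14). In the second, $L$ meets $[n-1]\setminus K$, so some $\partial_k$ is applied twice and (13) gives zero. Hence the $\binom{n-1}{r}$ vectors $u_L$ are linearly independent. □

We now return to the game, and let $\mathcal W$ be the subdivision of Theorem 3.6.

**Proof of Theorem 3.2.** By (iv), $|R(\sigma)|\ge s\ge m+1$ for all $\sigma\in\mathcal W$. So we may define

$$\tau(\sigma)=c(\sigma)-\pi\big(|R(\sigma)|-m-1\big).\tag{15}$$

This is a monotone labeling of order $n-1-m$. Indeed, (a) follows from (ii), since $\pi$ is increasing. Condition (c) follows from (iii), since $\pi(l)\geqq e$. For (b), property (i) gives

$$\Sigma(\tau(\sigma))=\dim\sigma+|R(\sigma)|-\big(n+|R(\sigma)|-m-1\big)=\dim\sigma-(n-1-m).$$

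By Theorem 4.2, $\tau$ vanishes on at least $\binom{n-1}{m}$ members. Each such $\sigma$ has dimension $n-1-m$, and $c(\sigma)$ lies on $\pi$. In particular $c(\sigma)\geqq e$, so by (iii) a relative interior point $\alpha$ of $\sigma$ is strictly positive. By (v), $X(\alpha)$ is an efficient cell of dimension $m$ with reply vector $c(\sigma)$. This cell determines $R(\sigma)$ and the $C_k(\sigma)$, so different members give different cells. □

**Proof of Theorem 3.3.** We average over paths, as in Lubell's proof of the inequality for antichains (Ref. 17). Choose $\pi$ at random by Pólya's urn rule: from $u$, move to $u+e_k$ with probability $u_k/\Sigma(u)$.

Then $\pi(l)$ is uniformly distributed on the $\binom{n+l-1}{n-1}$ positive integer vectors with sum $n+l$. To see this by induction, let each of them have probability $P_l$. A positive integer vector $u$ with sum $n+l+1$ is then reached with probability

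$$P_l\sum_k\frac{u_k-1}{n+l}=P_l\,\frac{l+1}{n+l},$$

which does not depend on $u$.

By (8), an efficient cell $T$ of dimension $m$ has $\Sigma(b(T))=n+|I(T)|-m-1$. So its term in (5) is the probability that $b(T)$ lies on $\pi$. Taking expectations in Theorem 3.2 gives (5). Since $|I(T)|\ge s$, inequality (6) follows.

For (7), let $T$ be an efficient cell. By Theorem 3.1, a relative interior point of $T$ lies in some $X(\alpha)$ with $\alpha>0$. By (v), any such $X(\alpha)$ is an efficient cell of dimension at most $n-1$, and it contains $T$. Two facts follow:

* $N$ is the number of maximal efficient cells;
* no efficient cell has dimension greater than $\min(n,p)-1$.

If $s\ge n$ or $s=p$, then $\min(n,s)=\min(n,p)$. So all efficient cells of dimension $m=\min(n,s)-1$ are maximal, and $N\ge f_m$. For this $m$, the right sides of (6) and (7) agree. □

**Remark 4.1.** All the cells found above have the form $X(\alpha)$ with $\alpha>0$. Those of dimension zero therefore give distinct extreme points of the set $S^E=\bar J(\Gamma^1)+\mathbb R^n_+$ of Ref. 4. Under the assumptions of Theorem 3.2, $S^E$ thus has at least $\binom{n+s-2}{n-1}$ extreme points.

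**Remark 4.2.** The bounds apply outside game theory. Let $\varphi_1,\dots,\varphi_n$ be functions on $\mathbb R^d$ with bounded lower level sets, each a maximum of $q$ affine functions. Every Pareto-minimal point $\xi$ satisfies $\varphi_k(\xi)\le\varphi_k(0)$ for some $k$. So these points lie in the interior of a large simplex with integer vertices. On this simplex, the $\varphi_k$ are the security levels of a game with $p=s=d+1$, whose POSS are the Pareto-minimal points. There are countably many such simplices, so (6) holds with $s=d+1$ for almost all such families of functions.

In particular, for $n>d$, at least $\binom{n-1}{d}$ full-dimensional regions of common linearity consist entirely of Pareto-minimal points. On such a region, a positive combination of the $n$ gradients vanishes. For $n=d+1$, this recovers the generic case of Bárány's colorful Carathéodory theorem (Ref. 18).

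## 5. Sharpness of the Bounds

We use the following result, stated in our sign convention. Let $(t_{kj})$ be a real $n\times s$ array. On the hyperplane $H=\{x\in\mathbb R^s:\Sigma(x)=1\}$, let $B_k(x)$ be the set of indices $j$ that maximize $t_{kj}-x_j$. These sets divide $H$ into polyhedral cells. The *tropical complex* of $t$ consists of the cells on which

$$B_1(x)\cup\dots\cup B_n(x)=[s].\tag{16}$$

**Theorem 5.1** (Develin and Sturmfels, Ref. 8, Corollaries 12 and 25). Suppose that, in every square submatrix of $t$, the sums of entries along different permutations are different. Then the tropical complex has dimension $\min(n,s)-1$, and its number of cells of dimension $m$ is the right side of (6).

The identification of this complex with a set of minimizers of weighted sums is in essence that of Refs. 11 and 12. We verify it directly below.

**Proof of Theorem 3.4.** First let $p=q=s$. Put $\varepsilon=1/(2ns)$, let $\delta$ be the Kronecker symbol, and set

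$$t_{kj}=\varepsilon(\delta_{kj}+\eta_{kj}),\qquad a_{ij}(k)=t_{kj}-\delta_{ij}.\tag{17}$$

The numbers $\eta_{kj}\in(0,1/2)$ are chosen so that the $t_{kj}$ are linearly independent over the rationals. Then $0<t_{kj}<1/s$, Theorem 5.1 applies, and

$$\bar J_k(x)=\max_j(t_{kj}-x_j),\qquad g_i(y)=\sum_{k,j}y_{kj}t_{kj}-\sum_ky_{ki}.$$

*The POSS set.* Any $x\in H$ satisfying (16) is strictly positive. Indeed, take $i$ with $x_i\ge1/s$ and $k$ with $i\in B_k(x)$. Then $x_j\ge x_i+t_{kj}-t_{ki}>0$ for all $j$.

Such an $x$ is also a POSS. If $\bar J(x')\leqq\bar J(x)$ and $j\in B_k(x)$, then $t_{kj}-x'_j\le t_{kj}-x_j$. By (16), $x'\geqq x$, and so $x'=x$.

Conversely, let $(x,y)$ be a saddle pair. The rows in $R(y)$ maximize $\sum_ky_{ki}$, so

$$I(x)\subseteq R(y)\subseteq\bigcup_kC_k(y)\subseteq\bigcup_kB_k(x).\tag{18}$$

An index $i$ with $x_i\ge1/s$ therefore lies in some $B_k(x)$, and the estimate above gives $x>0$. Now (18) gives (16). By Theorem 3.1, the POSS are exactly the points of $H$ satisfying (16), and all of them use $s$ rows.

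The efficient cells thus form the tropical complex. Theorem 5.1 gives equality in (6) and the statement on dimensions.

*Nondegeneracy.* The middle inclusion in (18) gives (4b). For (4a), consider the bipartite graph on $n+s$ nodes with an edge $(k,j)$ whenever $j\in B_k(x)$. On each edge, $t_{kj}=\bar J_k(x)+x_j$. A cycle would give a vanishing alternating sum of distinct entries of $t$, which is impossible. So the graph is a forest, and $\Sigma(b(x))\le n+s-1$. Since $|I(x)|=s$ in every saddle pair, (4a) holds.

*The number of scalarizations.* Since $N$ is the number of maximal efficient cells, it suffices to show that they all have dimension $\min(n,s)-1$.

The tropical complexes of $t$ and of its transpose are isomorphic (Ref. 8). To see this, consider the polyhedron $\{(x,\mu):x_j+\mu_k\ge t_{kj}\text{ for all }k,j\}$, modulo adding a constant to all $x_j$ and subtracting it from all $\mu_k$. Take the faces on which every $j$ and every $k$ occurs in an active inequality. On these faces each of $x,\mu$ determines the other, and their two projections are the two complexes. The choice of $t$ in (17) is symmetric in $n$ and $s$, so we may assume $n\ge s$.

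Suppose that $j\in B_k(x)$ with $k\ne j$. For all $i\ne j$,

$$x_j-x_i\le t_{kj}-t_{ki}<\varepsilon/2<t_{jj}-t_{ji},$$

so $j\in B_j(x)$. Hence (16) holds if and only if $j\in B_j(x)$ for every $j\in[s]$. The POSS set is therefore

$$\{x\in H: x_j-x_i\le t_{jj}-t_{ji}\text{ for all }i\ne j\}.$$

This is a convex polytope containing a neighborhood of the barycenter in $H$. All maximal members of a subdivision of it have dimension $s-1$. This gives equality in (7).

*Larger matrices.* For general $p,q\ge s$, put $a_{ij}(k)=-2$ for $j>s$, and $a_{ij}(k)=1$ for $i>s$, $j\le s$. The new columns are never best replies. The new rows are never best replies to a $y$ supported on the old columns. So the saddle pairs and their sets $I$, $B_k$, $R$, $C_k$ are unchanged. By Theorem 3.1, so are the POSS and the efficient cells. □

## 6. Example

We trace the proof on the game used in Ref. 4:

$$A(1)=\begin{bmatrix}1&2\\3&1\\1&3\end{bmatrix},\qquad A(2)=\begin{bmatrix}3&1\\1&2\\1&3\end{bmatrix}.$$

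Its POSS form two segments, which join $(2/5,2/5,1/5)$ to $(1/3,2/3,0)$ and to $(2/3,1/3,0)$. So we may take $s=2$.

The two columns are tied in the first criterion on the line $x_1-2x_2+2x_3=0$, and in the second on the line $2x_1-x_2-2x_3=0$. These lines avoid the vertices of $\Gamma^1$ and meet in its interior, so (4a) holds. Both scalar games have value $5/3$, while every column has minimum 1, so P2 has no pure optimal strategy in either. Also, no convex combination of two of the four columns is constant. So (4b) holds.

The subdivision $\mathcal W$ has four points and three segments. The table lists them, with the labeling (15) for $m=1$ and a path with $\pi(1)=(2,1)$.

| $\alpha_1$ | $0$ | $[0,\frac15]$ | $\frac15$ | $[\frac15,\frac45]$ | $\frac45$ | $[\frac45,1]$ | $1$ |
|---|---|---|---|---|---|---|---|
| $c(\sigma)$ | $(0,2)$ | $(1,2)$ | $(1,2)$ | $(2,2)$ | $(2,1)$ | $(2,1)$ | $(2,0)$ |
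| size of $R(\sigma)$ | 2 | 2 | 3 | 3 | 3 | 2 | 2 |
| $\tau(\sigma)$ | $(-1,1)$ | $(0,1)$ | $(-1,1)$ | $(0,1)$ | $(0,0)$ | $(1,0)$ | $(1,-1)$ |

The labeling vanishes at $\alpha=(4/5,1/5)$. For a path with $\pi(1)=(1,2)$, it vanishes at $\alpha=(1/5,4/5)$. These are the two scalarization vectors found in Ref. 4, one for each choice of the first step. For $m=1$, inequality (5) reads $\frac12+\frac12\ge1$ and holds with equality.

The bounds grow quickly. A nondegenerate game with 5 criteria, whose POSS all use at least 50 rows, needs at least $\binom{49}{4}=211{,}876$ scalarizations. For a nondegenerate game with $n=p=10$ and only completely mixed POSS, one scalarization may suffice, but $S^E$ always has at least $\binom{18}{9}=48{,}620$ extreme points.

## 7. Conclusions

Among nondegenerate games with $n$ criteria whose POSS all use at least $s$ rows, generic tropical polytopes have the fewest efficient cells in every dimension. The bound comes from a stronger fact: for $m<\min(n,s)$, every increasing path contains the reply vectors of at least $\binom{n-1}{m}$ efficient cells of dimension $m$. The same argument gives the exact minimum number of scalarizations when $s\ge n$ or $s=p$. The corresponding results for P2 follow by transposing the matrices and changing their signs.

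No bound on the number of scalarizations is claimed for $s<\min(n,p)$. Inequality (7) can fail there, since Theorem 3.4 gives a game with $n=p=q$ whose POSS are all completely mixed and which has $N=1$. The minimum of $N$ for $1<s<p<n$ remains open.
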